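\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\widehat{f}}
\newcommand{\tg}{\widehat{g}}

\title{How Many Characters Satisfy Chang's Inequality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang's inequality bounds the Fourier weight of a subset of $\{\pm1\}^n$ on linearly independent characters, and its best constant is $2$. We ask how many characters can satisfy it, with the same constant, if they need not be independent. For all sufficiently large $n$ the answer is exactly $\lfloor n\ln 4\rfloor$. The main step is to show that entropy is nearly subadditive over $N$ random parities, even for exponentially large $N$, on all sets larger than a suitable power of $nN$. We also prove the inequality with constant $2$ for every family in which each subfamily has rank at least $4/5$ of its size.
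\end{abstract}

\section{The question}

We identify a vector $S\in\F_2^n$ with a subset of $\{1,\ldots,n\}$ and with the character $\chi_S(x)=\prod_{i\in S}x_i$ on $\{\pm1\}^n$, and write $\tf(S)=\Exp f\chi_S$. Unmarked expectations are over the uniform distribution. For a probability distribution $\mu$ on $\{\pm1\}^n$ with entropy $H(\mu)$, put
\[
m_S=\Exp_{x\sim\mu}\chi_S(x) \qquad\text{and}\qquad D=n\ln2-H(\mu)\,.
\]
If $\mu$ is uniform on a set $A$ with density $\alpha$ and indicator function $f$, then $m_S=\tf(S)/\alpha$ and $D=\ln(1/\alpha)$. We say that a family $B\subseteq\F_2^n$ \emph{satisfies Chang's inequality with constant $K$} if
\begin{equation}
\label{eq:chang}
\sum_{S\in B}m_S^2\le KD \qquad\text{for every }\mu\,.
\end{equation}
For sets this reads $\sum_{S\in B}\tf(S)^2\le K\alpha^2\ln(1/\alpha)$.

For linearly independent $B$, the inequality goes back to Talagrand~\cite{talagrand} and Chang~\cite{chang}. Impagliazzo, Moore and Russell~\cite{imr} derive it, with the best constant $K=2$, in two steps. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$, and let
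\begin{equation}
\label{eq:psi}
\psi(m)=\ln2-h\!\left(\frac{1+m}{2}\right)=\frac{m^2}{2}+\frac{m^4}{12}+\frac{m^6}{30}+\cdots ,
\qquad\text{so that}\qquad \frac{m^2}{2}\le\psi(m)\le m^2\ln 2\,.
\end{equation}
First, the subadditivity of entropy gives
\begin{equation}
\label{eq:subadd}
\sum_{S\in B}\psi(m_S)\le D\,.
\end{equation}
Second, they keep only the leading term of~\eqref{eq:psi}. They handle dependent families by averaging over bases, which yields the constant $K$ for at most $Kn/2$ characters.

The first step holds for all $\mu$ only if $B$ is independent, as we see from the subgroup on which every character in $B$ equals $1$. Does the conclusion need independence too? If not, how large can $B$ be? A point mass has $m_S^2=1$ and $D=n\ln2$, so the constant $2$ requires $|B|\le n\ln4\approx1.386\,n$. We will show that for large $n$ this is the only obstruction, down to the last character.

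Recent refinements of Chang's inequality go in other directions. Yu~\cite{yu} finds the exact dimension-free bound for independent characters at small densities, and Carenini and Franchi~\cite{cf} strengthen the structural conclusion. Lee~\cite{lee} observes that~\eqref{eq:chang} holds with $K=2$ for any family obeying the Gaussian bound on its Laplace transform, and verifies this bound for dissociated families; in $\F_2^n$ these are again the independent ones. We will use this dual form, which is standard~\cite{bg}: \eqref{eq:chang} is equivalent to
\begin{equation}
\label{eq:dual}
Z(a):=\Exp\exp\Big(\sum_{S\in B}a_S\chi_S\Big)\le e^{K\|a\|^2/4}\qquad\text{for every }a\in\R^B,
\end{equation}
where $\|a\|$ is the Euclidean norm. Indeed $\ln Z(a)=\max_\mu\big(\sum a_Sm_S-D\big)$, so both statements say that $\sum a_Sm_S-K\|a\|^2/4\le D$ for all $a$ and $\mu$. Writing $e^{a\chi}=\cosh a+\chi\sinh a$, we also have
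\begin{equation}
\label{eq:expand}
Z(a)=\Big(\prod_{S\in B}\cosh a_S\Big)\sum_{T\in W}\,\prod_{S\in T}\tanh a_S\,,
\end{equation}
where $W$ is the collection of subsets of $B$ that sum to zero, including the empty set.

\section{The lemma}

By a \emph{random family of size $N$} we mean $N$ nonzero vectors $S_1,\ldots,S_N\in\F_2^n$, drawn uniformly without replacement. Such a family nearly satisfies~\eqref{eq:subadd} on all sets that are not too small.

\begin{lemma}
\label{lem:main}
Let $B$ be a random family of size $N\ge1$. With probability $1-O(n^{-2})$, every set $A\subseteq\{\pm1\}^n$ of size $|A|=2^n\alpha>n^{10}N$ satisfies
\[
\sum_{S\in B}\psi(m_S)\le\frac{1}{1-\theta}\,\ln\frac1\alpha\,,
\qquad\text{where}\quad \theta=\frac{\ln(n^{10}N)}{\ln|A|}\,.
\]
In particular, $\sum_{S\in B}\tf(S)^2\le\frac{2}{1-\theta}\,\alpha^2\ln\frac1\alpha$.
\end{lemma}

For example, for fixed $0<\varepsilon<1$ and large $n$ there are $2^{\Omega(\varepsilon n)}$ characters for which Chang's inequality holds with constant $2+\varepsilon$ on all sets of size at least $2^{n/2}$. Lemma~\ref{lem:sharp} below shows that the factor $1/(1-\theta)$ in the entropy bound is asymptotically optimal when $N$ and $|A|$ are fixed powers of $2^n$.

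When $N=O(n)$ and $A$ is exponentially large and exponentially sparse, the lemma is close to known list-decoding and discrepancy bounds for random linear codes~\cite{zp,doron}. Larger random families are the subject of Bourgain's $\Lambda(p)$ theorem~\cite{bourgain} and of restricted isometry bounds~\cite{rv}, which Burstein, Iosevich and Krause have recently approached by greedy and entropic methods~\cite{bik1,bik2}. Estimates of that kind allow a loss of constant factors, while we need a factor tending to $1$. Our proof builds a Riesz product one factor at a time, as is done in~\cite{cf}; see also~\cite{lee}. We truncate the product, and use the truncation to test whether a new character is nearly independent of the earlier ones.

\begin{proof}
We may assume that $n$ is large and that $n^{10}N<2^n$. If $\alpha\ge1/2$, then Parseval's identity, \eqref{eq:psi} and the concavity of the logarithm on $[1,2]$ give
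\[
\sum_{S\in B}\psi(m_S)\le\Big(\frac1\alpha-1\Big)\ln2\le\ln\frac1\alpha\,.
\]
So we need only consider sets with $D=\ln(1/\alpha)\ge\ln2$.

\medskip\noindent\emph{Scans.}
Let $L$ be the set of the $2n^2$ numbers $t\in(-1,1)$ such that $\psi(t)=(1-1/n)^\ell\ln2$ for some integer $1\le\ell\le n^2$. A \emph{scan} is specified by an integer $1\le d\le n$, a set of indices $U\subseteq\{1,\ldots,N\}$, and a label $t_i\in L$ for each $i\in U$. It starts with the function $R=1$ and visits $U$ in decreasing order of $|t_i|$, breaking ties by index. Suppose that it visits $i$ at step $k$, and let $g=\min(R,2^d)$. If
\begin{equation}
\label{eq:reject}
\tg(S_i)^2>\frac{\Exp g}{n^4k}
\end{equation}
then the scan \emph{rejects} $i$ and leaves $R$ unchanged. Otherwise it \emph{accepts} $i$ and multiplies $R$ by $1+t_i\chi_{S_i}$. The function $R$ is always positive.

Write $M=2^{n-d+1}$. We claim that with probability $1-O(n^{-2})$, every scan with $j$ steps and $r$ rejections satisfies
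\begin{equation}
\label{eq:few}
M^r\le(n^9N)^j\,.
\end{equation}
Since $\Exp g^2\le2^d\Exp g$, Parseval's identity shows that at most $2^dn^4k$ vectors satisfy~\eqref{eq:reject}. For a fixed scan, the vectors visited before step $k$ determine $g$, and given these vectors $S_i$ is uniform on at least $2^{n-1}$ possibilities. So each step is a rejection with conditional probability at most $4n^4j/M$. Given $d$ and $j$, there are at most $(eN/j)^j$ choices of $U$, $(2n^2)^j$ choices of labels, and $2^j$ choices of the rejected steps. As $r\le j$, the probability that some such scan violates~\eqref{eq:few} is at most
\[
\Big(\frac{eN}{j}\Big)^j(4n^2)^j\,(4n^4j)^j\,(n^9N)^{-j}=\Big(\frac{16e}{n^3}\Big)^j .
\]
Summing over $d$ and $j\ge1$ proves the claim. From now on we assume~\eqref{eq:few}.

\medskip\noindent\emph{The scan of a set.}
Given $A$, let $d=\lceil\log_2(1/\alpha)\rceil$, so that $\alpha2^d\ge1$ and $|A|<M$. Let $U$ consist of those $i$ for which $|m_{S_i}|$ is at least the smallest positive element of $L$. For $i\in U$, obtain $t_i$ by rounding $m_{S_i}$ toward zero to an element of $L$. Then $\psi(t_i)\ge(1-1/n)\psi(m_{S_i})$, while
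\begin{equation}
\label{eq:tail}
\sum_{i\notin U}\psi(m_{S_i})\le2^ne^{-n}\ln2\le\frac Dn\,.
\end{equation}
The first $j$ steps of a scan are themselves a scan. Hence for every $j$, at most $\theta'j$ of the first $j$ steps are rejections, where $\theta'=\ln(n^9N)/\ln|A|$. Since $\psi(t_i)$ is nonincreasing along the scan, summation by parts gives
\begin{equation}
\label{eq:P}
P:=\sum_{i\text{ accepted}}\psi(t_i)\ge(1-\theta')\sum_{i\in U}\psi(t_i)\,.
\end{equation}

\medskip\noindent\emph{The accepted characters.}
To bound $P$ from above, define
\[
\Phi(u)=\begin{cases}u&\text{if }0<u\le2^d,\\ 2^d\big(1+\ln(u/2^d)\big)&\text{if }u>2^d.\end{cases}
\]
This function is positive and concave, and $u\Phi'(u)=\min(u,2^d)\le\Phi(u)$. Let $\phi=\Exp\Phi(R)$, which is initially $1$, and note that $\Exp g\le\phi$. If $i$ is accepted at step $k$, then by concavity the new value of $\phi$ is at most
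\[
\phi+t_i\,\tg(S_i)\le\phi+\frac{|t_i|\sqrt\phi}{n^2\sqrt k}\le\Big(\sqrt\phi+\frac{|t_i|}{2n^2\sqrt k}\Big)^2 .
\]
The accepted labels have $\sum t_i^2\le2P$, and $\sum_{k\le N}1/k\le n$. By Cauchy--Schwarz, at the end of the scan
\begin{equation}
\label{eq:phi}
\phi\le\Big(1+\sqrt{P/(2n^3)}\Big)^2\le1+\frac1{2n}+\frac{2P}{n^2}\,.
\end{equation}
On the other hand, for each $i\in U$ we have
\[
\Exp_{x\in A}\ln\big(1+t_i\chi_{S_i}(x)\big)=\psi(t_i)+(m_{S_i}-t_i)\artanh t_i\ge\psi(t_i)\,,
\]
so the final $R$ has $\Exp_{x\in A}\ln R\ge P$. Moreover $1+\ln(\alpha u)\le\alpha\Phi(u)$ for all $u>0$. For $u\le2^d$ this is the inequality $1+\ln y\le y$, and for $u>2^d$ the right side has derivative $\alpha2^d/u\ge1/u$. Therefore
\[
1-D+P\le\Exp_{x\in A}\big(1+\ln(\alpha R)\big)\le\alpha\Exp_{x\in A}\Phi(R)\le\phi\,.
\]
Together with~\eqref{eq:phi} and $D\ge\ln2$, this gives $P\le(1+2/n)D$. By~\eqref{eq:tail} and~\eqref{eq:P},
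\[
(1-\theta')\sum_{S\in B}\psi(m_S)\le\frac{1+2/n}{1-1/n}\,D+\frac Dn\le\Big(1+\frac5n\Big)D\,.
\]
Finally $\theta-\theta'=\ln n/\ln|A|\ge5/n$, so $1-\theta\le(1-\theta')(1-5/n)$, and the lemma follows.
\end{proof}

\section{The theorem}

We can now answer the question. The case $K=2$ of the following theorem gives $\lfloor n\ln4\rfloor$, and in general it gains a factor of $\ln4$ over averaging over bases.

\begin{theorem}
\label{thm:main}
Fix a rational number $K\ge2$. For all sufficiently large $n$, the largest family in $\F_2^n$ that satisfies Chang's inequality with constant $K$ has exactly
\[
N=\lfloor Kn\ln2\rfloor
\]
members. A random family of size $N$ satisfies the inequality with probability $1-o(1)$, and every larger family violates it on each one-point set.
\end{theorem}

To reach the exact integer we need to know that $Kn\ln2$ is never exponentially close to one. This follows from the irrationality measure of $\ln2$, which is less than $3.58$~\cite{marcovecchio}. In particular,
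\begin{equation}
\label{eq:irr}
|\ln2-u/w|\ge w^{-4}\qquad\text{for all integers $u$ and all sufficiently large integers $w$}.
\end{equation}

\begin{proof}
The statement about larger families is immediate. Let $B$ be a random family of size $N$, and let $v(x)=(\chi_S(x))_{S\in B}\in\{\pm1\}^N$. Constants below may depend on $K$. Choose $\delta>0$ so that $B$ has at most $2^{n/4}$ subsets of size less than $\delta n$. With probability $1-o(1)$, the conclusion of Lemma~\ref{lem:main} holds, and so do the following:
\begin{enumerate}
\item[(i)] every nonempty subset of $B$ that sums to zero has at least $\delta n$ members;
\item[(ii)] for $x\ne y$, the vectors $v(x)$ and $v(y)$ differ in at least $\delta n$ coordinates.
\end{enumerate}
To check these we may draw the $S_i$ independently and uniformly from $\F_2^n$, which changes probabilities by $o(1)$. Then (i) fails with probability at most $2^{n/4-n}$. Condition (ii) depends only on the coordinatewise product $xy$, so it fails with probability at most $2^{n+n/4-N}$, and $N\ge1.38\,n$.

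By~\eqref{eq:dual}, we must show that $G(a)=Z(a)\,e^{-K\|a\|^2/4}$ is at most $1$. Since $G$ tends to zero at infinity, we may take $a$ to be a point where it is largest. There $Ka_S/2=\partial\ln Z/\partial a_S\in[-1,1]$, so $|a_S|\le1$ for all $S$. There is an absolute constant $c>0$ such that $\ln\cosh u\le u^2/2-cu^4$ on $[-1,1]$. Since $K\ge2$ and $\sum a_S^4\ge\|a\|^4/N$, we get
\begin{equation}
\label{eq:slack}
e^{-K\|a\|^2/4}\prod_{S\in B}\cosh a_S\le e^{-c\|a\|^4/N}.
\end{equation}
We distinguish two cases according to the size of $q=e\sqrt N\,\|a\|/(\delta n)$.

Suppose first that $q\le1/2$. By (i),
\[
\sum_{\emptyset\ne T\in W}\,\prod_{S\in T}|\tanh a_S|
\le\sum_{k\ge\delta n}\frac{\big(\sum_S|a_S|\big)^k}{k!}
\le\sum_{k\ge\delta n}q^k\le2^{5-\delta n}q^4\le\frac{c\|a\|^4}{N}
\]
for large $n$. So~\eqref{eq:expand} and~\eqref{eq:slack} give $G(a)\le1$.

Now suppose that $q>1/2$, so that the right side of~\eqref{eq:slack} is $e^{-\Omega(n)}$. List the points of the cube as $x^{(1)},x^{(2)},\ldots$ in decreasing order of $\langle a,v(x)\rangle$, and write
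\[
G(a)=\sum_{k=1}^{2^n}G_k\,,\qquad G_k=2^{-n}\exp\big(\langle a,v(x^{(k)})\rangle-K\|a\|^2/4\big)\,.
\]
For $k>2^{\sqrt n}$ we apply Lemma~\ref{lem:main} to $A=\{x^{(1)},\ldots,x^{(k)}\}$, for which $\theta=O(n^{-1/2}\ln n)$. Since $\psi$ is the Legendre transform of $\ln\cosh$, we have $a_Sm_S\le\ln\cosh a_S+\psi(m_S)$. Hence
\[
\langle a,v(x^{(k)})\rangle\le\sum_{S\in B}a_Sm_S\le\sum_{S\in B}\ln\cosh a_S+\ln\frac{2^n}{k}+o(n)
\]
uniformly in $k$. By~\eqref{eq:slack} this gives $G_k\le e^{-\Omega(n)}/k$, and these terms sum to $e^{-\Omega(n)}$.

For $k\le2^{\sqrt n}$ we complete the square:
\[
G_k=e^{-\Delta}\exp\Big(-\frac1K\,\big\|v(x^{(k)})-Ka/2\big\|^2\Big)\,,\qquad\text{where}\quad\Delta=n\ln2-\frac NK\ge0\,.
\]
By (ii) the vectors $v(x)$ are at least $2\sqrt{\delta n}$ apart, so at most one of them is at distance less than $\sqrt{\delta n}$ from $Ka/2$. These terms therefore sum to at most $e^{-\Delta}+2^{\sqrt n}e^{-\delta n/K}$. Altogether
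\[
G(a)\le e^{-\Delta}+e^{-\Omega(n)}.
\]
Since $K$ is rational, applying~\eqref{eq:irr} to $N/(Kn)$ gives $\Delta=\Omega(n^{-3})$. So $G(a)\le1$ for large $n$.
\end{proof}

\section{Variations}

Theorem~\ref{thm:main} determines how much randomness Hoeffding's inequality needs. If we allow an additive error in the tail probability, far fewer random bits than signs are enough; see Gopalan, Kane and Meka~\cite{gkm}, and Bun and Steinke~\cite{bs} for the role of limited independence. If we allow no loss at all, we can still save about $28\%$ of the bits.

\begin{corollary}
For all sufficiently large $N$, the least $n$ for which there is a map $v:\{\pm1\}^n\to\{\pm1\}^N$ with
\[
\Pr_x\big[\langle a,v(x)\rangle\ge u\big]\le e^{-u^2/2}\qquad\text{for all unit vectors $a$ and all $u\ge0$}
\]
is $n=\lceil N/\ln4\rceil$. The coordinates of $v$ can be taken to be parities.
\end{corollary}

\begin{proof}
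For any such map, taking $a=v(x_0)/\sqrt N$ for some $x_0$ and $u=\sqrt N$ gives $2^{-n}\le e^{-N/2}$. Conversely, if $n=\lceil N/\ln4\rceil$, take $N$ members of a family from Theorem~\ref{thm:main} with $K=2$, and apply Markov's inequality to~\eqref{eq:dual}.
\end{proof}

The families in Theorem~\ref{thm:main} are random, and $n$ must be large. With somewhat fewer characters, a condition on ranks is enough. Under the following hypothesis, averaging over bases would give the constant $5/2$.

\begin{lemma}
\label{lem:sparse}
Let $B\subseteq\F_2^n$, and suppose that $|T|\le\frac54\rank T$ for every $T\subseteq B$. Then $B$ satisfies Chang's inequality with constant $2$.
\end{lemma}

\begin{proof}
We apply subadditivity to the dependencies of $B$. Specifically, we claim that for $t_S\ge0$,
\begin{equation}
\label{eq:finner}
Y:=\sum_{T\in W}\,\prod_{S\in T}t_S\le\prod_{S\in B}(1+t_S^5)^{1/5}.
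\end{equation}
This is an inequality of Shearer--Finner type~\cite{finner}, and we prove it by the usual greedy argument. By continuity we may assume that all $t_S>0$. Choose $T\in W$ with probability $\prod_{S\in T}t_S/Y$, and let $p_S=\Pr[S\in T]$. Order $B$ by decreasing $h(p_S)$, and let $J$ consist of the members that lie in the span of their predecessors. By hypothesis $J$ contains at most $j/5$ of the first $j$ members, for every $j$. Since $B\setminus J$ is independent, $T\cap J$ determines $T$. Thus
\[
H(T)\le\sum_{S\in J}h(p_S)\le\frac15\sum_{S\in B}h(p_S)\,,
\]
and~\eqref{eq:finner} follows from
\[
\ln Y=H(T)+\sum_{S\in B}p_S\ln t_S\le\frac15\sum_{S\in B}\big(h(p_S)+p_S\ln t_S^5\big)\le\frac15\sum_{S\in B}\ln(1+t_S^5)\,.
\]

By~\eqref{eq:dual}, \eqref{eq:expand} and~\eqref{eq:finner}, it remains to show that $F(u)=\frac15\ln(\cosh^5u+\sinh^5u)$ is at most $u^2/2$ for $u\ge0$. Let $t=\tanh u$. Since
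\[
\frac13+\frac{t^2}5-(t-t^3)=\Big(t-\frac12\Big)^2(t+1)+\frac15\Big(t-\frac58\Big)^2+\frac1{192}>0\,,
\]
we have
\[
F'(u)=\frac{t+t^4}{1+t^5}\le t+t^3(t-t^3)\le t+\frac{t^3}3+\frac{t^5}5\le\artanh t=u\,.
\]
Integrating from $F(0)=0$ gives the required bound.
\end{proof}

For instance, we may divide the variables into blocks of four, and take all the variables together with the product of each complete block. This is an explicit family of size $\lfloor5n/4\rfloor$ with constant $2$, for every $n$.

The ratio $5/4$ cannot be raised to $9/7$. Consider the nine characters
\[
x_1,\ \ldots,\ x_7,\quad x_1x_2x_3x_4,\quad x_1x_5x_6x_7\,.
\]
The nonempty members of $W$ have sizes $5$, $5$ and $8$, and every subfamily has $|T|\le\frac97\rank T$. But if $a_S=\ln2$ for all $S$, then~\eqref{eq:expand} gives
\[
Z(a)=(5/4)^9\big(1+2(3/5)^5+(3/5)^8\big)>8.73\,,\qquad\text{while}\qquad e^{\|a\|^2/2}<8.69\,.
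\]

Next we show that the factor in Lemma~\ref{lem:main} is the right one. The extremal sets are subgroups, as in the lower bound of B{\l}asiok et al.~\cite{blasiok} for restricted isometry.

\begin{lemma}
\label{lem:sharp}
Fix $0<\nu<\beta<1$ and $0<\tau<\nu/\beta$, and let $B$ be a random family of size $\lfloor2^{\nu n}\rfloor$. With probability $1-o(1)$ there is a subgroup $A$ of size $2^n\alpha=2^{\lfloor\beta n\rfloor}$ such that
\[
\sum_{S\in B}\psi(m_S)\ge\frac1{1-\tau}\,\ln\frac1\alpha-\ln2\,.
\]
\end{lemma}

In this setting $\theta\to\nu/\beta$, so $\tau$ may be taken arbitrarily close to the limiting value of $\theta$. We use the following theorem of Frankston, Kahn, Narayanan and Park~\cite{fknp}. Suppose that some random $k$-element subset $T$ of a finite set $X$ satisfies $\Pr[J\subseteq T]\le p^{|J|}$ for all $J\subseteq X$. Then a uniformly random subset of $X$ of any given size at least $Cp|X|\ln k$ contains a set in the support of $T$, with probability tending to $1$ as $k\to\infty$. Here $C$ is an absolute constant.

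\begin{proof}
Let $s=\lfloor\beta n\rfloor$, $d=n-s$ and $k=\lfloor d/(1-\tau)\rfloor$. It suffices to find a $d$-dimensional subspace containing $k$ members of $B$. Its annihilator $A$ then has $\alpha=2^{-d}$, and each of these members contributes $\ln2$.

Choose a uniformly random $d$-dimensional subspace $V$, and then $k$ independent uniform vectors in $V$. Call the outcome \emph{good} if these vectors are distinct and, for every $j$, any $j$ of them have rank at least $(1-\tau)j$. Given $1\le j\le k$, let $\rho$ be the largest integer less than $(1-\tau)j$. Then $j-\rho>\tau j$ and $d-\rho\ge\max\{1,(1-\tau)(k-j)\}$. Since $V$ has at most $4\cdot2^{\rho(d-\rho)}$ subspaces of dimension $\rho$, the probability that $j$ specified vectors have rank at most $\rho$ is at most
\[
4\cdot2^{-(j-\rho)(d-\rho)}\le4\cdot2^{-\gamma j(k-j+1)},\qquad\text{where}\quad\gamma=\frac{\tau(1-\tau)}{2}\,.
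\]
With $i=\min(j,k-j+1)$ we have $\binom kj\le k^i$ and $j(k-j+1)\ge ik/2$. So the outcome fails to be good with probability at most $k^22^{-d}+8\sum_{i\ge1}(k2^{-\gamma k/2})^i=o(1)$.

Let $T$ be the set of these $k$ vectors, conditioned on a good outcome. It is a subset of $X=\F_2^n\setminus\{0\}$. A set $J$ of size $j\ge1$ can lie in $T$ only if $\rank J\ge(1-\tau)j$. Before conditioning, $\Pr[J\subseteq V]\le2^{-s\rank J}$. Hence for large $n$,
\[
\Pr[J\subseteq T]\le2\cdot2^{-s(1-\tau)j}\,(k2^{-d})^j\le p^j\,,\qquad\text{where}\quad p=2k\,2^{\tau s-n}.
\]
Since $\tau\beta<\nu$, we have $|B|\ge Cp|X|\ln k$ for large $n$. So with probability $1-o(1)$ the family $B$ contains a set in the support of $T$, that is, $k$ vectors in a $d$-dimensional subspace.
\end{proof}

We leave two questions open. The first is the best ratio in Lemma~\ref{lem:sparse}, which lies between $5/4$ and $9/7$. The second arises because Lemma~\ref{lem:sharp} concerns $\psi(m_S)$, and for $m_S^2$ it shows only that the constant $2/(1-\theta)$ is optimal to within a factor of $\ln4$. Can exponentially many characters satisfy Chang's inequality with constant exactly $2$ on all sets of size at least $2^{n/2}$?

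\end{document}
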